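\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\hat{\mathbf{y}}}

\begin{document}
\title{Limiting fluctuation of multilayer mean field networks:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the mean field scaling, a multilayer network of width $N$ follows a deterministic limit up to a random error of order $N^{-1/2}$. Pham and Nguyen identified this error, at any depth, through a linear system called the second-order mean field limit, and deduced a central limit theorem for the output. Their proof is long for two reasons: the weights are unbounded, and the linear system has to be evaluated at the same random neurons that drive it.

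We give a short proof under the same assumptions. Adding an average of $N$ independent corrections to the mean field weights produces a trajectory that solves the training equation up to $O(1/N)$. A Gronwall inequality across $L^p$ spaces then shows that the network stays within $O(1/N)$ of this trajectory. The second-order limit follows in every moment, and the rate in the central limit theorem improves from $N^{-1/8+o(1)}$ to the optimal $N^{-1/2}$.

As an application, we recover the vanishing of the output variance under fast convergence to a global optimum.
\end{abstract}

\section{Introduction}

The mean field (MF) theory describes the training of a wide neural network by a nonlinear deterministic evolution. It was developed first for shallow networks \cite{MMN,CB}, and the neuronal embedding framework of Nguyen and Pham \cite{NP} extends it to any depth. To describe a network of finite width, one also needs the fluctuation around this limit. For shallow networks, central limit theorems (CLTs) were proved in \cite{SS,CRBV}.

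The multilayer case is due to Pham and Nguyen \cite{PN}. Their main result \cite[Theorems 5 and 6]{PN} approximates the rescaled deviation of the weights by the solution of a linear equation, and gives a quantitative CLT for the output. We know of no other proof. Theirs handles the unbounded weights by two truncation schemes and by moment estimates of order growing with the width. It handles the dependence among neurons by resampling, and passes to the Gaussian limit through two purpose-built modes of convergence.

\paragraph*{Contributions.}
We prove the limit theorem in full (\textbf{Theorems \ref{thm:second} and \ref{thm:clt}}) without any of these devices. Instead of expanding the trained network, we write down an approximate solution made of independent terms and check that it nearly solves the training equation. The trained weights then enter only through a deterministic stability estimate. The conclusions are also stronger: we obtain all moments, a supremum in time, convergence in the uniform topology, and the optimal CLT rate. The same estimates give the variance reduction results of \cite[Theorems 9 and 10]{PN} (\textbf{Theorem \ref{thm:var}}).

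From the literature on networks we use only the existence and uniqueness of the MF limit \cite{NP}, which the statements presuppose. The limit system is that of \cite{PN}, and the tools are classical. Expanding a statistic in the empirical measure goes back to von Mises \cite{vM}. It was applied to particle systems by Braun and Hepp \cite{BH} and Tanaka \cite{Ta}; see also \cite{CDFM,JT}. Feng and Lu \cite{FL} likewise use linearity of the limiting response to control sample-dependent errors, in the different setting of residual networks of growing depth. Our Gronwall inequality is a form of Ovsyannikov's method \cite{Ov} with a loss exponent below one, as in \cite{DF}. Exploiting the growth of $L^p$ norms in $p$ is an idea of Yudovich \cite{Yu}.

\paragraph*{Limitations.}
Like \cite{PN}, we treat fully-connected networks with smooth activations under continuous-time gradient descent (GD), and the constants in the limit theorem depend on the time horizon. The auxiliary convergence statements \cite[Theorem 2, Proposition 8]{PN} are not needed, and we do not reprove them.

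\paragraph*{Notations.}
We fix a horizon $T$ and a radius $\rho$ with $|X|\le\rho$ a.s. Estimates are uniform over $t\le T$ and inputs $|x|\le\rho$. Unless stated otherwise, $K$ may depend on the model, on $T$ and $\rho$, and on the order of the moment being estimated. It never depends on the width or on the sampled neurons. We write $\|\cdot\|_{p,\lambda}$ for the $L^p(\lambda)$ norm, maximized over components in the case of a collection of functions. A product of two vectors is their inner product. Functions are jointly measurable, and differential equations are read in integral form.

\section{Background on the MF limit and assumptions}

\paragraph*{Multilayer network.}
Let $L\ge2$, and let $(\Omega,P)=\prod_{i=0}^L(\Omega_i,P_i)$ be a product probability space with $\Omega_0=\Omega_L=\{1\}$. A point $c_i\in\Omega_i$ labels a neuron of layer $i$. A collection of weights is $v=(v_1,\dots,v_L)$, where $v_i=v_i(c_{i-1},c_i)$ takes values in $\mathbb{R}^d$ for $i=1$ and in $\mathbb{R}$ otherwise. We regard all such functions as functions of $c\in\Omega$.

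For a product probability measure $\mu=\prod_i\mu_i$, let $\mu_i[\cdot]$ integrate out $c_i$ and let $\mu[\cdot]$ integrate out $c$. The forward and backward passes at $(\mu,v)$ are
\begin{equation}\label{eq:pass}
\begin{aligned}
a_0&=x,& H_i&=\mu_{i-1}[v_ia_{i-1}],& a_i&=\varphi_i(H_i),& y&=a_L,\\
q_L&=1,& b_i&=\varphi_i'(H_i)q_i,& q_{i-1}&=\mu_i[v_ib_i],& g_i&=b_ia_{i-1}.
\end{aligned}
\end{equation}
In \cite{PN}, $b_i$ and $g_i$ are written $\partial\hat y/\partial H_i$ and $\partial\hat y/\partial w_i$. Given data $Z=(X,Y)$ and a loss $\mathcal L$, put $\ell'=\partial_2\mathcal L(Y,y)$, $\ell''=\partial_2^2\mathcal L(Y,y)$ and
\[
F_i(\mu,v)=-\E_Z[\ell'g_i].
\]
Inside $\E_Z$ the input is always $X$.

\paragraph*{Mean field limit.}
The MF limit $w$ solves $\partial_tw=F(P,w)$ with $w(0)=w^0$. Its output is $\hat y(t,x)=y(P,w(t))$.

\paragraph*{Sampling of neurons.}
Let $C(1),\dots,C(N)$ be i.i.d.\ with law $P$, and let $\bE$ be the expectation over them. Set
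\[
P_i^N=\frac1N\sum_{j=1}^N\delta_{C_i(j)},\qquad P^N=\prod_iP_i^N,\qquad
\nu_i=\frac{P_i+P_i^N}2,\qquad \nu=\prod_i\nu_i .
\]
The measure $P^N$ lives on a finite \emph{grid}, and integration against it is the average over neuron indices, denoted $\E_J$ in \cite{PN}. The network with all hidden widths equal to $N$ is the solution on the grid of
\[
\partial_t\bw=F(P^N,\bw),\qquad \bw(0)=w^0,
\]
with output $\by(t,x)=y(P^N,\bw(t))$. Two neurons with the same label have the same weights at all times, so indexing neurons by their labels loses nothing.

\paragraph*{Set of assumptions.}
We work throughout under the hypotheses of \cite{PN}.

\begin{assumption}\label{a:1}
The input $X$ and the activations $\varphi_1,\dots,\varphi_{L-1}$ are bounded. The functions $\varphi_i',\varphi_i''$ for $i\le L$, as well as $\partial_2\mathcal L(Y,\cdot)$ and $\partial_2^2\mathcal L(Y,\cdot)$, are bounded and Lipschitz, uniformly in $Y$. Each $L^2(P_i)$ is separable, and $\sup_{m\ge1}m^{-1/2}\|w^0\|_{m,P}<\infty$.
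\end{assumption}

\section{Limit system for the fluctuation}

We recall the two components of the limit system and state the limit theorem. Section \ref{sec:outline} outlines the argument, and the appendices contain the proofs.

Both components come from linearizing \eqref{eq:pass}. Perturb $v$ by $u$, and each $\mu_i$ by a signed measure $\sigma_i$ of mass zero, so that $\sigma_0=\sigma_L=0$. The first variations are defined by $\dot a_0=0$, $\dot q_L=0$, $\dot y=\dot a_L$ and
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot H_i&=\mu_{i-1}[u_ia_{i-1}+v_i\dot a_{i-1}]+\sigma_{i-1}[v_ia_{i-1}],&
\dot a_i&=\varphi_i'(H_i)\dot H_i,\\
\dot q_{i-1}&=\mu_i[u_ib_i+v_i\dot b_i]+\sigma_i[v_ib_i],&
\dot b_i&=\varphi_i'(H_i)\dot q_i+\varphi_i''(H_i)q_i\dot H_i,\\
\dot g_i&=a_{i-1}\dot b_i+b_i\dot a_{i-1}.
\end{aligned}
\end{equation}
They are linear in $(u,\sigma)$. When $\sigma=0$, we write $Dy[u]$ and $Dg_i[u]$ for $\dot y$ and $\dot g_i$. Since
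\[
\mu_i[q_i\dot a_i]=\mu_i[b_i\dot H_i]=\mu[u_ig_i]+\mu_{i-1}[q_{i-1}\dot a_{i-1}]+\sigma_{i-1}[q_{i-1}a_{i-1}],
\]
summing over $i$ gives
\begin{equation}\label{eq:backprop}
\dot y=\sum_{i=1}^L\mu[u_ig_i]+\sum_{i=1}^{L-1}\sigma_i[q_ia_i].
\end{equation}
For the rest of this section, $(\mu,v)=(P,w(t))$.

\subsection{Gaussian component}

The error caused by sampling alone is $\tilde G=(\tilde G^y,\tilde G^w_1,\dots,\tilde G^w_L)$, where
\[
\tilde G^y=\sqrt N\big(y(P^N,w)-y(P,w)\big),\qquad
\tilde G_i^w=\sqrt N\big(g_i(P^N,w)-g_i(P,w)\big).
\]
For $s\in\Omega$, let $\gamma(s)=(\gamma^y,\gamma^w_1,\dots,\gamma^w_L)$ be the value of $(\dot y,\dot g_1,\dots,\dot g_L)$ when $u=0$ and $\sigma_i=\delta_{s_i}-P_i$. Let $\underline G$ be the centered Gaussian process with the covariance of $\gamma(S)$, where $S\sim P$. It has a jointly measurable version because $L^2(P)$ is separable.

This is the process $\underline G$ of \cite[Appendix B.3]{PN}. There it is defined by \eqref{eq:lin} with $u=0$ and with Gaussian source terms obeying $\mathrm{Cov}(\sigma_i[f],\sigma_k[f^*])=\delta_{ik}\mathrm{Cov}_{P_i}(f,f^*)$. The measures $\delta_{S_i}-P_i$ obey the same rule.

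\subsection{Second-order MF limit}

Given $G=(G^y,G^w_1,\dots,G^w_L)$, the second-order MF limit $R=R(G,t)$ solves
\begin{equation}\label{eq:R}
\partial_tR=A_tR+B_tG,\qquad R(0)=0,
\end{equation}
where
\[
(A_tu)_i=-\E_Z\big[\ell''g_i\,Dy[u]+\ell'Dg_i[u]\big],\qquad
(B_tG)_i=-\E_Z\big[\ell''g_i\,G^y+\ell'G_i^w\big].
\]
This is \cite[Eq.~(3)]{PN}, with the second-derivative terms there collected into $Dg_i[R]$. Proposition \ref{prop:R} shows that \eqref{eq:R} has a unique solution in $L^2(P)$ whenever $G$ has a bounded moment of some order above two. The solution is the Picard series
\begin{equation}\label{eq:picard}
R(G)=\sum_{n\ge0}R^{(n)},\qquad R^{(0)}(t)=\int_0^tB_\tau G\,d\tau,\qquad
R^{(n+1)}(t)=\int_0^tA_\tau R^{(n)}(\tau)\,d\tau .
\end{equation}
We need $R(\tilde G)$ on the grid, which may be a $P$-null set. Its values there are fixed by requiring \eqref{eq:R} at the sampled neurons too. Indeed, the same series is a.s.\ the unique solution in $L^2(\nu)$ (Lemma \ref{lem:Rnu}).

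\subsection{Fluctuation around the MF limit}

Let $\mathbf R=\sqrt N(\bw-w)$ on the grid.

\begin{thm}[Second-order MF]\label{thm:second}
Under Assumption \ref{a:1}, for every $p\ge2$,
\[
\bE\sup_{t\le T}\big\|\mathbf R(t)-R(\tilde G,t)\big\|_{p,P^N}^p\le KN^{-p/2}.
\]
\end{thm}

The case $p=2$ gives \cite[Theorem 5]{PN}. For the output, let $\xi_N=\sqrt N(\by-\hat y)$ and
\[
\hat G=\sum_{i=1}^LP[R_i(\underline G)g_i]+\underline G^y,\qquad
r(s)=R(\gamma(s)),\qquad
\psi(s)=\sum_{i=1}^LP[r_i(s)g_i]+\gamma^y(s).
\]

\begin{thm}[CLT for the output]\label{thm:clt}
Under Assumption \ref{a:1}, $\hat G$ is a centered Gaussian process indexed by $(t,x)$, with the covariance of $\psi(S)$. For all $T$ and $\rho$, the process $\xi_N$ converges weakly to $\hat G$ in $C([0,T]\times\{|x|\le\rho\})$. Moreover, for every integer $m\ge1$, every $t\le T$ and every $h$ with $|h|\le1$,
\[
\Big|\bE\E_Z\big[h(X)\xi_N(t,X)^m\big]-\bE\E_Z\big[h(X)\hat G(t,X)^m\big]\Big|\le KN^{-1/2}.
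\]
\end{thm}

This gives \cite[Theorem 6]{PN}, and the rate cannot be improved. For $L=2$, $\varphi_2=\mathrm{id}$ and $t=0$, the variable $\xi_N$ is a normalized i.i.d.\ sum, whose third moment is exactly $N^{-1/2}$ times that of a summand.

\subsection{Outline of the proof and discussion}\label{sec:outline}

The function $r(s)$ is the first-order effect on training of a single sample $s$. We therefore try
\[
v=w+\frac1N\sum_{j=1}^Nr(C(j)).
\]
The form ``deterministic term $+$ i.i.d.\ average $+\,O(1/N)$'' is preserved by products, smooth functions and empirical averages (Lemma \ref{lem:rules}). These are the only operations in \eqref{eq:pass}. Hence $F(P^N,v)$ has this form, and the equation defining $r$ says that its first two terms equal $\partial_tv$.

It remains to show that an approximate solution is close to the true one. The field $F$ need not be Lipschitz in any $L^p$, because the backward pass multiplies perturbations by the unbounded functions $q_i$. However, these products are added across layers and are never nested. One application of H\"older's inequality thus makes $F$ Lipschitz from $L^{p'}$ to $L^p$, with constant $K(p'-p)^{-2/3}$. Since $2/3<1$, the Gronwall iteration still converges. The same iteration solves \eqref{eq:R}.

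\section{Asymptotic variance of the output}

By Theorem \ref{thm:clt},
\[
V^*(t):=\lim_{N\to\infty}\bE\E_Z[\xi_N(t,X)^2]=\E_S\E_Z[\psi(S;t,X)^2].
\]
Let $e(t)$ be the $L^2$ norm of $\E[\partial_2\mathcal L(Y,\hat y(t,X))\mid X]$. The following condition is also taken from \cite{PN}.

\begin{assumption}\label{a:2}
There is $\kappa>0$ such that, for any $f$, if $\E[\partial_2\mathcal L(Y,f(X))\mid X]=0$ a.s., then $\E[\partial_2^2\mathcal L(Y,f(X))\mid X]=\kappa$ a.s.
\end{assumption}

\begin{thm}\label{thm:var}
Under Assumptions \ref{a:1} and \ref{a:2}, if $\int_0^\infty t^2e(t)\,dt<\infty$, then $V^*(t)\to0$ as $t\to\infty$. If $e(0)=0$, then $V^*$ is non-increasing and tends to zero.
\end{thm}

The first statement is proved in \cite{PN} with $t^{2+\delta}$ in place of $t^2$. As in \cite{CRBV,PN}, we compare the dynamics with the one frozen at the optimum.

\appendix

\section{Preliminaries: deterministic estimates}

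Fix product probability measures $\mu$ and $\lambda$ with $\mu_i\le2\lambda_i$ for all $i$. In this appendix the passes use $\mu$, while $\|\cdot\|_p=\|\cdot\|_{p,\lambda}$. No constant depends on either measure. We measure the size of the weights by
\[
[v]_\lambda=\sup_{m\ge1}m^{-2/3}\|v\|_m .
\]
If $f$ depends only on $c_k$ and $p\ge3/2$, then H\"older's inequality in $c_k$ gives
\begin{equation}\label{eq:holder}
\|\mu_k[uf]\|_p\le2\|u\|_p\|f\|_3,\qquad \|\mu_k[uf]\|_p\le2\|u\|_{2p}\|f\|_p,
\end{equation}
because the conjugates of $p$ and $2p$ are at most $3$ and $p$ respectively. We have $|b_i|+|g_i|\le K|q_i|$, so the first bound and backward induction give
\begin{equation}\label{eq:q}
\|q_i\|_p+\|b_i\|_p+\|g_i\|_p\le K(1+\|v_{i+1}\|_p)\prod_{k\ge i+2}(1+\|v_k\|_3).
\end{equation}
Here $v_{L+1}=0$, and $K$ does not depend on $p$. The next lemma is the layer-by-layer bound familiar from \cite{NP,PN}.

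\begin{lem}\label{lem:apriori}
If $\partial_tv=F(\mu,v)$ holds $\lambda$-a.e., then for $p\ge3$,
\[
\sup_{t\le T}\|v(t)\|_p\le K(1+\|v(0)\|_3)^K(1+\|v(0)\|_p),
\]
with $K$ independent of $p$. In particular, $[v(t)]_\lambda$ is bounded in terms of $[v(0)]_\lambda$.
\end{lem}

\begin{proof}
We have $\|F_i\|_p\le K\sup_x\|g_i\|_p$, and the bound \eqref{eq:q} involves only the layers above $i$. Integrate in time for $i=L,L-1,\dots,1$ in turn.
\end{proof}

\begin{lem}\label{lem:lip}
Let $[v]_\lambda\le M$, $\|v^*\|_3\le M$ and $3/2\le p<p'\le p_1$. Let $\Delta$ denote the value at $v^*$ minus the value at $v$. Then $\|\Delta H_i\|_p+|\Delta y|\le K\|\Delta v\|_p$, and
\[
\|\Delta q_i\|_p+\|\Delta g_i\|_p+\|\Delta F\|_p\le K(p'-p)^{-2/3}\|\Delta v\|_{p'} .
\]
Here $K$ depends on $M$ and $p_1$, but not on $p$ or $p'$. The first variations at $v$ with $\sigma=0$ obey the same bounds, with $u$ in place of $\Delta v$.
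\end{lem}

\begin{proof}
Write $\Delta H_i=\mu_{i-1}[\Delta v_i\,a^*_{i-1}]+\mu_{i-1}[v_i\Delta a_{i-1}]$. Apply the two bounds of \eqref{eq:holder} to the two terms, and use $|\Delta a_i|\le K|\Delta H_i|$. Forward induction proves the first claim, for every exponent in $[3/2,p_1]$.

In the same way, $\Delta q_{i-1}=\mu_i[\Delta v_i\,b_i^*]+\mu_i[v_i\Delta b_i]$, where $\|b_i^*\|_3\le K$ by \eqref{eq:q}. Thus
\begin{align*}
\|\Delta q_{i-1}\|_p&\le K\|\Delta v\|_p+K\|\Delta b_i\|_p,&
|\Delta b_i|&\le K|\Delta q_i|+K|q_i\Delta H_i|,\\
|\Delta g_i|&\le K|\Delta b_i|+K|q_i\Delta a_{i-1}|,&
|\Delta F_i|&\le K\E_Z\big[|\Delta g_i|+|q_i\Delta y|\big].
\end{align*}
Let $f$ be any of $\Delta H_i$, $\Delta a_{i-1}$, $\Delta y$, and let $m=pp'/(p'-p)$. By \eqref{eq:q} and the first claim,
\[
\|q_if\|_p\le\|q_i\|_m\|f\|_{p'}\le Km^{2/3}\|\Delta v\|_{p'}\le K(p'-p)^{-2/3}\|\Delta v\|_{p'} .
\]
Backward induction from $\Delta q_L=0$, at the fixed exponent $p$, proves the second claim. By \eqref{eq:lin}, the first variations satisfy the same inequalities with $v^*=v$.
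\end{proof}

\begin{lem}\label{lem:gronwall}
For $p\in[p_0,p_1]$, let $f_p:[0,T]\to[0,\infty)$ be measurable and uniformly bounded. Let $\beta\ge0$ be integrable, and suppose that
\[
f_p(t)\le\epsilon+(p'-p)^{-2/3}\int_0^t\beta(\tau)f_{p'}(\tau)\,d\tau
\qquad\text{for all }p_0\le p<p'\le p_1 .
\]
Then $\sup_tf_{p_0}(t)\le K\epsilon$, where $K$ depends only on $p_1-p_0$ and on an upper bound for $\int_0^T\beta$.
\end{lem}

\begin{proof}
Iterate the inequality from $p_0$, raising the exponent by $\alpha j^{-5/4}$ at step $j$, where $\alpha=(p_1-p_0)/5$. The exponents stay below $p_1$ because $\sum_jj^{-5/4}<5$. After $n$ steps, the losses and the ordered time integrals contribute at most
\begin{equation}\label{eq:factorial}
\prod_{j=1}^n(\alpha j^{-5/4})^{-2/3}\cdot\frac1{n!}\Big(\int_0^T\beta\Big)^n=\frac{\Lambda^n}{(n!)^{1/6}},
\qquad \Lambda=\alpha^{-2/3}\int_0^T\beta .
\end{equation}
The remainder therefore tends to zero, and $f_{p_0}\le\epsilon\sum_{n\ge0}\Lambda^n(n!)^{-1/6}$.
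\end{proof}

\begin{prop}\label{prop:R}
Take $\mu=P$. Suppose that the MF equation holds $\lambda$-a.e.\ and that $[w^0]_\lambda\le M$. Let $2\le p_0<p_1$ and $\epsilon=\int_0^T\E_Z\|G(t,X)\|_{p_1}dt<\infty$. Then \eqref{eq:picard} converges absolutely in $C([0,T];L^{p_0}(\lambda))$, and
\[
\sup_{t\le T}\|R(G,t)\|_{p_0}\le K\epsilon,
\]
with $K$ depending on $M,p_0,p_1$. The sum is the only solution of \eqref{eq:R} that is bounded in $L^2(\lambda)$.
\end{prop}

\begin{proof}
Lemmas \ref{lem:apriori} and \ref{lem:lip} give $\|A_tu\|_p\le K(p'-p)^{-2/3}\|u\|_{p'}$. Since $G^y$ does not depend on $c$, \eqref{eq:q} gives $\|R^{(0)}(t)\|_{p_1}\le K\epsilon$. The computation \eqref{eq:factorial} then yields $\|R^{(n)}(t)\|_{p_0}\le K\epsilon\Lambda^n(n!)^{-1/6}$. This applies to every exponent below $p_1$, so $A_t$ may be applied term by term, and the sum solves \eqref{eq:R}. For uniqueness, apply Lemma \ref{lem:gronwall} with $\epsilon=0$ and exponents in $[3/2,2]$ to the difference of two solutions.
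\end{proof}

\section{Connecting the network with the limit system: Proof of Theorem \ref{thm:second}}

For a random function $f$ on $\Omega$, write $f=\bO(\epsilon_N)$ if $\bE\,\nu[|f|^p]\le K\epsilon_N^p$ for every finite $p\ge1$. Here and below, bounds are uniform in any parameters $t,x,Y$. Orders multiply under products, by H\"older's inequality. They are preserved by $\E_Z$, by time integration and by taking $\|\cdot\|_{p,\nu}$. They are also preserved by both $P_i$ and $P_i^N$, since these measures are at most $2\nu_i$.

\subsection{First-order expansions}

A point $c\sim\nu$ can be drawn as follows. Take one more independent sample $C(0)\sim P$. Take independent indices $I_0,\dots,I_L$, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N\}$, and set $c_l=C_l(I_l)$.

For any fixed indices $j_0,\dots,j_L$, the point $(C_l(j_l))_l$ has law $P$. In particular $\bE\nu=P$, so a.s.\ the MF equation holds $\nu$-a.e. The joint law of $C(j)$ and this point depends only on the set $\{l:j_l=j\}$. Let $Q$ be the uniform mixture of these $2^{L+1}$ laws. Equivalently, $Q$ is the law of $(C(1),c)$ when $N=1$.

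Call a deterministic function $f(c)$ \emph{regular} if all its moments under $P$ are bounded. For example, $w$ is regular by Lemma \ref{lem:apriori}. Call a deterministic function $k(s;c)$ a \emph{kernel} if all its moments under $Q$ are bounded and $\E_Sk(S;c)=0$ for $P$-a.e.\ $c$. Put
\[
\bar k(c)=\frac1N\sum_{j=1}^Nk(C(j);c).
\]
The following standard moment count handles the dependence between $\bar k$ and the points where it is evaluated.

\begin{lem}\label{lem:count}
For a kernel $k$, we have $\bar k=\bO(N^{-1/2})$ and $(P_i^N-P_i)[\bar k]=\bO(N^{-1})$.
\end{lem}

\begin{proof}
Condition on $I_0,\dots,I_L$ and call their values marked. We have
\[
(P_i^N-P_i)[\bar k](c)=N^{-2}\sum_{j,j'}U_{jj'},\qquad
U_{jj'}=(\delta_{C_i(j')}-P_i)[k(C(j);\cdot)](c).
\]
By the definition of $Q$, every $U_{jj'}$ has bounded moments. Expand the $p$-th power of the sum, for $p$ even. A term has mean zero if some unmarked value occurs exactly once among its $2p$ indices. Indeed, only one factor then depends on the corresponding sample. Integrating that sample out gives zero: in the first position because $k$ is centered, and in the second because $C_i(j')\sim P_i$.

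Each remaining term has at most $p$ distinct unmarked indices, so there are at most $KN^p$ such terms. The $p$-th moment is thus at most $KN^{p-2p}$. For $\bar k$, the same count with $p$ indices gives $KN^{p/2-p}$.
\end{proof}

Write $f^N\simeq(f,k)$ if $f$ is regular, $k$ is a kernel, and $f^N=f+\bar k+\bO(N^{-1})$.

\begin{lem}\label{lem:rules}
Let $f^N\simeq(f,k)$ and $f_*^N\simeq(f_*,k_*)$. Let $\phi$ be one of $\varphi_i$, $\varphi_i'$, $\partial_2\mathcal L(Y,\cdot)$. Then
\begin{align*}
f^Nf_*^N&\simeq(ff_*,\ fk_*+kf_*),&
\phi(f^N)&\simeq(\phi(f),\ \phi'(f)k),\\
P_i^N[f^N]&\simeq\big(P_i[f],\ P_i[k]+(\delta_{s_i}-P_i)[f]\big),&
\E_Zf^N&\simeq(\E_Zf,\ \E_Zk).
\end{align*}
The same rules hold \emph{on the grid}, meaning that all remainders are measured with $P^N$ in place of $\nu$.
\end{lem}

\begin{proof}
Under $Q$, the point $c$ has law $P$, and it still does after $c_i$ is replaced by $s_i$. Given $s$, its law is $\prod_l(P_l+\delta_{s_l})/2$, so $P_i$ is bounded on $L^p(Q)$. By H\"older and Fubini, each pair above therefore consists of a regular function and a kernel.

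Lemma \ref{lem:count} gives $f^N-f=\bO(N^{-1/2})$. The first two rules follow by multiplying out and by Taylor's formula, since $\phi'$ is bounded and Lipschitz. The rule for $\E_Z$ is linearity. Finally,
\[
P_i^N[f+\bar k]=P_i[f]+(P_i^N-P_i)[f]+P_i[\bar k]+(P_i^N-P_i)[\bar k].
\]
The two middle terms form the average of the stated kernel, and the last is $\bO(N^{-1})$ by Lemma \ref{lem:count}. The proof on the grid is the same, since $P^N\le2^{L+1}\nu$ and $P_i^N$ is a contraction on $L^p(P^N)$.
\end{proof}

Suppose that $v^N\simeq(w,u)$, and apply these rules along \eqref{eq:pass} at $(P^N,v^N)$. The leading terms follow \eqref{eq:pass} at $(P,w)$. The kernels follow \eqref{eq:lin} with direction $u(s)$ and $\sigma_i=\delta_{s_i}-P_i$. By linearity in $(u,\sigma)$,
\begin{equation}\label{eq:expand}
\begin{aligned}
y(P^N,v^N)&\simeq\big(\hat y,\ Dy[u]+\gamma^y\big),\\
g_i(P^N,v^N)&\simeq\big(g_i(P,w),\ Dg_i[u]+\gamma_i^w\big),\\
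F(P^N,v^N)&\simeq\big(F(P,w),\ A_tu+B_t\gamma\big).
\end{aligned}
\end{equation}
The choice $v^N=w$, $u=0$ shows that $\gamma$ is a kernel and that
\begin{equation}\label{eq:Gtilde}
N^{-1/2}\tilde G=\bar\gamma+\bO(N^{-1}).
\end{equation}

\subsection{The second-order limit at the sampled neurons}

Let $\Phi=\sum_{i=1}^L\exp(|w_i^0|^{3/2})$. This function is regular because $w^0$ is sub-Gaussian. For $z\ge0$ and $m\ge1$ we have $z^m\le m^{2m/3}\exp(z^{3/2})$. Hence, for any probability measure $\lambda$,
\begin{equation}\label{eq:Phi}
[w^0]_\lambda\le\lambda[\Phi].
\end{equation}

\begin{lem}\label{lem:Rnu}
Let $G=\bO(\epsilon_N)$, with arbitrary dependence on the sample. Then a.s.\ \eqref{eq:picard} is the unique solution of \eqref{eq:R} that is bounded in $L^2(\nu)$, and $\sup_{t\le T}\|R(G,t)\|_{p,\nu}=\bO(\epsilon_N)$ for every $p\ge2$.
\end{lem}

\begin{proof}
To make the constant in Proposition \ref{prop:R} deterministic, we give the sample less mass when its weights are large. Put $\theta=1/\nu[\Phi]\le1/2$ and $\lambda_i=(1-\theta)P_i+\theta\nu_i$. Then $P_i\le2\lambda_i$ and $\theta\nu_i\le\lambda_i\le2\nu_i$. Expanding the product $\lambda=\prod_i\lambda_i$ gives $\lambda\le P+K\theta\nu$, so $\lambda[\Phi]\le K$. By \eqref{eq:Phi}, Proposition \ref{prop:R} applies with a deterministic $M$. It gives existence, uniqueness and
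\[
\sup_{t\le T}\|R(G,t)\|_{p,\nu}\le K\theta^{-L-1}\int_0^T\E_Z\|G(t,X)\|_{2p,\nu}\,dt .
\]
It remains to note that $\theta^{-1}=\nu[\Phi]=\bO(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:second}}

\paragraph*{Step 1: an approximate solution.}
Lemma \ref{lem:Rnu} with $N=1$ and $G=\gamma(C(1))$ shows that $r$ has bounded moments under $Q$. Taking $\E_S$ term by term in \eqref{eq:picard} shows that $r$ is centered; the bounds in Proposition \ref{prop:R} with $\lambda=P$ justify the interchange. So $r$ is a kernel. Since \eqref{eq:picard} is linear in $G$, we have $\bar r=R(\bar\gamma)$ $\nu$-a.e. Lemmas \ref{lem:count} and \ref{lem:Rnu} then give
\begin{equation}\label{eq:rbar}
\sup_{t\le T}\|\bar r(t)\|_{p,\nu}=\bO(N^{-1/2}).
\end{equation}
Let $v=w+\bar r$. Then $v(0)=w^0$, and by \eqref{eq:expand} with $u=r$,
\[
\partial_tv=F(P,w)+A_t\bar r+B_t\bar\gamma=F(P^N,v)+E,\qquad E=\bO(N^{-1}).
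\]

\paragraph*{Step 2: comparison with the network.}
Consider the event
\[
\mathcal E=\Big\{\nu[\Phi]\le P[\Phi]+1,\ \ \sup_{t\le T}\|\bar r(t)\|_{3,\nu}\le1\Big\}.
\]
Both $P_i^N$ and $P_i$, and hence $\nu_i$, turn an expansion with leading term $f$ into one with leading term $P_i[f]$. Starting from $\Phi\simeq(\Phi,0)$, we get $\nu[\Phi]-P[\Phi]=\bO(N^{-1/2})$. By \eqref{eq:rbar} and Markov's inequality, the probability of $\mathcal E^c$ decays faster than any power of $N$.

On $\mathcal E$, Lemma \ref{lem:apriori} and \eqref{eq:Phi} give $[\bw(t)]_{P^N}\le K$ and $\|w(t)\|_{3,\nu}\le K$. Consequently $\|v(t)\|_{3,P^N}\le K$. Fix $p_0\ge2$ and let $f_p(t)=\|\bw(t)-v(t)\|_{p,P^N}$, which is bounded because the grid is finite. Lemma \ref{lem:lip} with $\mu=\lambda=P^N$ gives, for $p_0\le p<p'\le2p_0$,
\[
f_p(t)\le\int_0^T\|E\|_{2p_0,P^N}\,d\tau+K(p'-p)^{-2/3}\int_0^tf_{p'}\,d\tau .
\]
By Lemma \ref{lem:gronwall}, $\mathbf 1_{\mathcal E}\sup_tf_{p_0}=\bO(N^{-1})$.

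Without restricting to $\mathcal E$, Lemma \ref{lem:apriori} and \eqref{eq:rbar} give $\sup_tf_{p_0}=\bO(1)$. Since $\mathbf 1_{\mathcal E^c}=\bO(N^{-1})$, we conclude that for every $p\ge2$,
\begin{equation}\label{eq:main}
\sup_{t\le T}\|\bw(t)-w(t)-\bar r(t)\|_{p,P^N}=\bO(N^{-1}).
\end{equation}

\paragraph*{Step 3: conclusion.}
By linearity,
\[
N^{-1/2}\big(\mathbf R-R(\tilde G)\big)=(\bw-w-\bar r)-R\big(N^{-1/2}\tilde G-\bar\gamma\big).
\]
In the norm $\sup_t\|\cdot\|_{p,P^N}$, the first term is $\bO(N^{-1})$ by \eqref{eq:main}. So is the second, by \eqref{eq:Gtilde} and Lemma \ref{lem:Rnu}. \qed

\section{CLT for the output: Proof of Theorem \ref{thm:clt}}

By \eqref{eq:main}, $\bw\simeq(w,r)$ on the grid. Hence \eqref{eq:expand} and \eqref{eq:backprop} give
\begin{equation}\label{eq:iid}
\xi_N(t,x)=\frac1{\sqrt N}\sum_{j=1}^N\psi(C(j);t,x)+\bO(N^{-1/2}),
\end{equation}
where the summands are i.i.d., centered, and have bounded moments of all orders.

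\paragraph*{The limit.}
By Proposition \ref{prop:R} with $\lambda=P$, the map $G\mapsto\sum_iP[R_i(G,t)g_i(t,x)]$ is a bounded linear functional for the $L^3$ norm over time, neurons and data. It is therefore integration against a fixed $L^{3/2}$ function. It follows that $\hat G$ is centered Gaussian. By Fubini, its covariance is obtained from that of $\underline G$ by the same formula that gives the covariance of $\psi(S)$ from that of $\gamma(S)$. Thus $\hat G$ and $\psi(S)$ have the same covariance. The classical CLT and \eqref{eq:iid} now give convergence of the finite-dimensional distributions.

\paragraph*{Moments.}
By H\"older's inequality, the remainder in \eqref{eq:iid} changes the $m$-th moment by at most $KN^{-1/2}$. The normalized sum has the same first two cumulants as $\hat G(t,x)$, and its cumulant of order $n\ge3$ is at most $KN^{1-n/2}$ in absolute value. Moments are polynomials in cumulants, so
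\[
|\bE\xi_N(t,x)^m-\bE\hat G(t,x)^m|\le KN^{-1/2}
\]
uniformly in $t$ and $x$. Multiply by $h$ and integrate over the data.

\paragraph*{Tightness.}
For both the network and the MF limit, the chain rule gives $\nabla_xy=q_0$ and $\partial_ty=\sum_i\mu[F_ig_i]$. The moment bounds of Lemma \ref{lem:apriori} and \eqref{eq:q} justify differentiating under the integrals. Lemma \ref{lem:rules} applies to both expressions, so $\nabla_{t,x}\xi_N=\bO(1)$. Integrating along a segment,
\[
\bE|\xi_N(t,x)-\xi_N(t',x')|^p\le K(|t-t'|+|x-x'|)^p .
\]
Kolmogorov's criterion with $p>d+1$ gives tightness, and hence weak convergence to a continuous version of $\hat G$. \qed

\section{Asymptotic variance: Proof of Theorem \ref{thm:var}}

Here $\mu=\lambda=P$, and constants do not depend on time. Let $\eta(t)=\int_t^\infty e$. Since $e$ is bounded, the hypothesis $\int t^2e<\infty$ implies
\begin{equation}\label{eq:eta}
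\int_0^\infty(1+t)(e+\eta)\,dt<\infty,\qquad (1+t)\eta(t)\to0 .
\end{equation}

\paragraph*{Step 1: freezing the coefficients.}
Conditioning on $X$ gives $\|F_i\|_p\le e(t)\sup_x\|g_i\|_p$. The proof of Lemma \ref{lem:apriori} therefore shows that $\sup_{t\ge0}[w(t)]_P\le K$. It follows that $\|w(t)-w^\infty\|_p\le K\eta(t)$ for a limit $w^\infty$ and every $p$. By Lemma \ref{lem:lip}, the quantities $a_i,q_i,g_i,\hat y$ converge at the same rate. Thus $\E[\ell'\mid X]=0$ at $w^\infty$, and Assumption \ref{a:2} gives $|\E[\ell''\mid X]-\kappa|\le K\eta(t)$ at time $t$.

Define $\mathcal Ju=\sum_iP[u_ig_i^\infty]$, an operator from square-integrable weights to square-integrable functions of $X$. Its adjoint is $(\mathcal J^*f)_i=\E_Z[fg_i^\infty]$, which is bounded into every $L^p(P)$ with $p<\infty$. In view of \eqref{eq:backprop}, the frozen versions of $\gamma^y$ and $\psi$ are
\[
\gamma^\infty(s)=\sum_{i=1}^{L-1}(\delta_{s_i}-P_i)[q_i^\infty a_i^\infty],\qquad
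\chi=\mathcal Jr+\gamma^\infty .
\]
Write $\|f\|_*^2=\E_S\E_Z[f^2]$ and $\|u\|_{p,*}^2=\E_S\|u(S)\|_p^2$. The rates above give
\begin{equation}\label{eq:psichi}
\|\psi-\chi\|_*\le K\eta\,(1+\|r\|_{2,*}).
\end{equation}
The equation for $r$ becomes $\partial_tr=-\kappa\mathcal J^*\chi+E$, where
\[
E=-\E_Z\big[(\ell''g-\kappa g^\infty)\psi+\kappa g^\infty(\psi-\chi)+\ell'(Dg[r]+\gamma^w)\big].
\]
The moments of $\gamma$ are bounded uniformly in time, because those of $w$ are. Conditioning on $X$ and using \eqref{eq:psichi} and Lemma \ref{lem:lip}, we get
\begin{equation}\label{eq:E}
\|E\|_{p,*}\le K(e+\eta)\big(1+(p'-p)^{-2/3}\|r\|_{p',*}\big),\qquad 2\le p<p'\le3 .
\end{equation}

\paragraph*{Step 2: the error is integrable.}
Let $U(t)=\exp(-\kappa t\mathcal J\mathcal J^*)$, a contraction semigroup. Since $\partial_t\chi=-\kappa\mathcal J\mathcal J^*\chi+\mathcal JE$,
\begin{equation}\label{eq:duhamel}
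\chi(t)=U(t)\gamma^\infty+\int_0^tU(t-\tau)\mathcal JE(\tau)\,d\tau .
\end{equation}
Substituting this into the equation for $r$ gives
\[
\|r(t)\|_{p,*}\le K(1+t)\Big(1+\int_0^t\|E\|_{p,*}\,d\tau\Big).
\]
By \eqref{eq:E}, Lemma \ref{lem:gronwall} applies on every finite interval to $f_p=\|r\|_{p,*}/(1+t)$, with exponents in $[5/2,3]$ and $\beta=K(1+t)(e+\eta)$. By \eqref{eq:eta}, its constant does not depend on the interval. Hence $\|r(t)\|_{5/2,*}\le K(1+t)$. Then \eqref{eq:eta}--\eqref{eq:E} show that $\int_0^\infty\|E\|_{2,*}\,dt<\infty$ and $\|\psi-\chi\|_*\to0$.

\paragraph*{Step 3: decay.}
By the spectral theorem, $U(t)\to0$ strongly on $(\ker\mathcal J^*)^\perp$. This subspace contains the range of $\mathcal J$. It also contains $\gamma^\infty(S)$ a.s., which is the observation of \cite[Appendix F.1]{PN}. Indeed, $q_ia_i=P_{i+1}[w_{i+1}g_{i+1}]$, so $\mathcal J^*f=0$ implies $\E_Z[fq_i^\infty a_i^\infty]=0$ a.e., and it suffices to test a countable dense set of such $f$. Dominated convergence in \eqref{eq:duhamel} gives $\|\chi(t)\|_*\to0$. Therefore $V^*(t)=\|\psi(t)\|_*^2\to0$.

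If $e(0)=0$, then $F(P,w^0)=0$, so $w$ is constant and $e\equiv0$. In this case $E=0$ and $\psi=\chi=U(t)\gamma^\infty$, whose norm is non-increasing and tends to zero. \qed

\end{document}
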